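\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Sharp Order of the Continuous-Time Approximation of Stochastic ADMM for Regularizers with H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized stochastic ADMM with penalty parameter $1/\eps$ is modeled by a stochastic differential equation with small noise. The known guarantee is weak order one, under assumptions on five derivatives of the objective. We determine the accuracy of this model when the convex regularizer has only a $\beta$-H\"older gradient, $0<\beta\le1$. For nondegenerate gradient noise the Wasserstein-2 error is $O(\eps^{(1+3\beta)/(2+2\beta)})$. In particular, order one holds in this stronger metric when the gradients are merely Lipschitz. For arbitrary noise covariance and $\beta<1$ the error is $O(\eps^{(1+\beta)/2})$. Both bounds are optimal up to constants, even for a linear test function. The proof couples each noise increment to a Brownian motion at a cost bounded by the entropy that the increment produces.
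\end{abstract}

\section{Introduction}
Regularized learning from a stream of samples leads to the problem
\begin{equation}
\underset{x\in\R^d}{\operatorname{minimize}}\quad V(x):=f(x)+g(Ax),\qquad f(x)=\E_\xi f(x,\xi),
\end{equation}
with $A\in\R^{m\times d}$ and $g$ convex. Stochastic ADMM \cite{WB,OHTG} splits off $z=Ax$ and uses one fresh independent sample $\xi_{k+1}$ per iteration. Its standard, linearized and gradient-based forms are instances of the \emph{generalized stochastic ADMM} (\emph{G-sADMM}) of Zhou, Yuan, Li and Sun \cite{ZYLS} and Li \cite{Li}:
\begin{subequations}\label{admm}
\begin{align}
x_{k+1}&=\operatorname*{argmin}_x\ \hat{\mathcal L}_{k+1}(x,z_k,u_k),\\
z_{k+1}&=\operatorname*{argmin}_z\Big\{g(z)+\frac\rho2|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k|^2\Big\},\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1},
\end{align}
\end{subequations}
where
\begin{align*}
\hat{\mathcal L}_{k+1}={}&(1-\omega_1)f(x,\xi_{k+1})+\omega_1f'(x_k,\xi_{k+1})\cdot(x-x_k)+(1-\omega)\frac\rho2|Ax-z_k+u_k|^2\\
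&+\omega\rho A^\top(Ax_k-z_k+u_k)\cdot(x-x_k)+\frac\tau2|x-x_k|^2 .
\end{align*}
Put $\eps=1/\rho$ and keep $c=\tau/\rho$ fixed. The continuous model of \cite{ZYLS,Li} is the stochastic modified equation (SME)
\begin{equation}\label{sme}
\widehat M\,dX_t=-V'(X_t)\,dt+\sqrt\eps\,\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad
\widehat M=cI+\Big(\frac1\alpha-\omega\Big)A^\top A,
\end{equation}
where $\sigma=\Sigma^{1/2}$ and $\Sigma(x)$ is the covariance of $f'(x,\xi)$. The main theorem of \cite{Li} asserts that
\begin{equation}\label{old}
\max_{k\le T/\eps}|\E\varphi(x_k)-\E\varphi(X_{k\eps})|\le C\eps ,
\end{equation}
under assumptions on five derivatives of $f,g$ and four derivatives of $\varphi$.

Two questions remain. First, ADMM is mostly used with regularizers of low smoothness, which \eqref{old} does not cover. Second, for smooth data \eqref{old} stays true if the noise is deleted from \eqref{sme}, so it does not tell whether the diffusion term is correct. This paper addresses both.

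\section{Main results}
We measure the error of \eqref{sme} in the Wasserstein-2 distance, and we assume that $f'(\cdot,\xi)$ is Lipschitz and $g'$ is $\beta$-H\"older. The iterates fluctuate on the scale $\sqrt\eps$, so any order above $1/2$ identifies the fluctuations.
\begin{enumerate}
\item[(i)] If $\Sigma$ is nondegenerate along the limiting trajectory, the order is
\begin{equation}
\gamma=\frac{1+3\beta}{2+2\beta}=\frac32-\frac1{1+\beta},
\end{equation}
with no logarithmic loss. For arbitrary $\Sigma$ it is $(1+\beta)/2$, with a factor $\sqrt{\log(1/\eps)}$ only at $\beta=1$ (Theorem~\ref{main}).
\item[(ii)] Neither exponent can be increased, even for linear test functions (Theorem~\ref{sharp}). For $\beta<1$, no other model that uses only the mean and covariance of the stochastic gradient has a higher order.
\end{enumerate}
For example, with nondegenerate noise we obtain order one for the Huber and squared hinge penalties, and order at least $3/2-1/p$ for $g(z)=\|z\|_p^p$, $1<p\le2$.

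\subsection{Contributions}
The main contribution is the exact dependence of the approximation order on the smoothness of the regularizer. Compared with \cite{Li}, we need no second derivatives, no convexity of $f$ and no separate rank condition on $A$, and the test functions need only be locally Lipschitz. The noise may be discrete and may depend on the state. The lower bound shows that \eqref{old} does not extend to general convex regularizers: no order above $1/2$ is valid for all convex $g\in C^1$.

We do add a stability condition on the algorithmic parameters. Section~\ref{sec:unstable} shows that \eqref{old} is false without a condition of this kind.

\subsection{Related work}
The closest works are \cite{ZYLS,Li}. Deterministic continuous limits of ADMM appear in \cite{FRV,YZLS}, and \cite{GWX} derives a stochastic equation for a nonconvex linearized variant. For smooth stochastic gradient descent, modified equations of weak order two are constructed in \cite{LTE}, and time-uniform estimates are proved in \cite{LW,BDE}. The observation that weak order one does not determine the diffusion term is made in \cite{LW}.

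Wasserstein rates for sums of independent vectors are proved in \cite{EMZ,Bonis}. The bound of \cite{EMZ} allows any covariance and has the same square-root logarithm as our degenerate case at $\beta=1$. Langevin-type recursions with smooth strongly convex potentials are treated in \cite{CBJ}, and Gaussian approximation of stochastic approximation iterates in \cite{HWZM,KS,ZX}. After rescaling by $\sqrt\eps$, our endpoint $\beta=1$ is the usual central limit rate of this literature. To our knowledge the sharp exponents for $\beta<1$ are new.

Several ideas in the proof are borrowed. We use the three-point identity of \cite{CT}; convexity similarly replaces smoothness in the error analysis of gradient flows \cite{NSV}. Smoothing by a kernel with compactly supported Fourier transform goes back to Esseen, and entropy growth drives the central limit theorem in \cite{Barron}. Our coupling uses a diffusion with prescribed marginals, as in \cite{Gyongy}, driven by white noise on the sample space, as in \cite{GKK}. The lower bound uses perturbed test functions \cite{Kushner}.

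\section{Wasserstein approximation to stochastic ADMM}
Throughout, $t_k=k\eps$ and $k\le T/\eps$. Primes denote derivatives and $|\cdot|$ is the Euclidean norm. We initialize with a deterministic $x_0$, $z_0=Ax_0$ and $u_0=\eps g'(z_0)$, as in the analysis of \cite{Li}.

\subsection{Wasserstein distance, entropy, and Fisher information}
For random vectors or their laws, $\W(Y,Z)$ is the infimum of $(\E|Y-Z|^2)^{1/2}$ over all couplings. The entropy and Fisher information of a density $p$ on $\R^d$ are $H(p)=-\int p\log p$ and $\I(p)=\int|p'|^2/p$. We use the fact that Gaussians maximize entropy for a given variance, and Stam's inequality (see \cite{DCT})
\begin{equation}\label{stam}
e^{2H(p)/d}\,\I(p)\ge2\pi e\,d .
\end{equation}
We also use the following bound for probability measures \cite[Theorem 1]{Peyre}:
\begin{equation}\label{peyre}
\W(\mu,\nu)\le2\sup\Big\{\int\psi\,d(\mu-\nu):\ \int|\psi'|^2d\mu\le1\Big\}.
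\end{equation}
By truncation and mollification, $\psi$ may be restricted to $C_b^\infty$, the bounded smooth functions with bounded derivatives.

\subsection{Main results}
\emph{Assumption I} (stability). We have $\alpha\in(0,2)$, $\omega,\omega_1\in[0,1]$, $c\ge0$, and
\begin{equation}\label{stab}
cI+\Big(\frac1{1+|1-\alpha|}-\omega\Big)A^\top A\succ0 .
\end{equation}
For $\alpha\ge1$ this says $\widehat M\succ0$. For standard ADMM ($c=\omega=0$) it says that $A$ has full column rank.

\medskip\noindent
\emph{Assumption II} (regularity). There are $\beta\in(0,1]$ and $L<\infty$ such that:
\begin{enumerate}
\item[(i)] almost surely $f'(\cdot,\xi)$ is $L$-Lipschitz and $|f'(0,\xi)|\le L$;
\item[(ii)] $g$ is convex, $|g'(0)|\le L$, and $|g'(z)-g'(\tilde z)|\le L(|z-\tilde z|^\beta+|z-\tilde z|)$ for all $z,\tilde z$.
\end{enumerate}

Let $\zeta(x,\xi)=f'(x,\xi)-f'(x)$. The matrix $\sigma(x)$ is the modulus of the operator $v\mapsto v\cdot\zeta(x,\cdot)$ from $\R^d$ to $L^2$. Taking the modulus is $\sqrt2$-Lipschitz in the Hilbert--Schmidt norm \cite{AY}, so $\sigma$ is Lipschitz. In the variable $\widehat M^{1/2}x$, the drift of \eqref{sme} is continuous, one-sided Lipschitz and of linear growth. Hence \eqref{sme} has a unique strong solution \cite[Theorem 3.1.1]{PR}. We write $\bar X$ for the solution with the noise removed.

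\begin{theorem}[SME for G-sADMM with H\"older gradients]\label{main}
Let Assumptions I and II hold and let $T>0$. There are $C,\eps_0>0$ such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] For any $\Sigma$,
\[
\max_{k\le T/\eps}\W(x_k,X_{k\eps})\le
\begin{cases}C\eps^{(1+\beta)/2},&\beta<1,\\ C\eps\sqrt{\log(1/\eps)},&\beta=1.\end{cases}
\]
\item[(ii)] If $\Sigma(\bar X_t)\succeq c_0I$ on $[0,T]$ for some $c_0>0$, then for every $\beta\in(0,1]$,
\[
\max_{k\le T/\eps}\W(x_k,X_{k\eps})\le C\eps^{(1+3\beta)/(2+2\beta)}.
\]
\end{enumerate}
The constants depend only on $A,\alpha,c,\omega,\beta,L,T,x_0$ and, in (ii), on $c_0$.
\end{theorem}

\begin{corollary}[Weak error]\label{weak}
Let Assumptions I and II hold.
\begin{enumerate}
\item[(i)] The bounds of Theorem~\ref{main} hold for $|\E\varphi(x_k)-\E\varphi(X_{k\eps})|$ whenever $\varphi$ is locally Lipschitz with a gradient of polynomial growth.
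\item[(ii)] If $\beta=1$, $V\in C^3$, and $\varphi\in C^2$ has a Hessian of polynomial growth, then \eqref{old} holds for any $\Sigma$. It also holds with $\bar X$ in place of $X$.
\end{enumerate}
Here $C$ depends also on $\varphi$ and, in (ii), on $V$.
\end{corollary}

Part (ii) recovers the theorem of \cite{Li} under \eqref{stab}. In the next statement, parenthesized subscripts denote coordinates.

\begin{theorem}[Sharpness]\label{sharp}
Let $0<\beta<1$, $d=m=2$, $A=I$, $\alpha=1$, $c=\omega$, $x_0=0$ and $f(x,\xi)=-\xi\cdot x$. There are $L,c_*>0$ and a function $g$ satisfying Assumption II(ii) for which
\[
\operatorname{err}(\eps):=\max_{k\le1/\eps}|\E x_{k,(2)}-\E X_{k\eps,(2)}|
\]
has the following properties.
\begin{enumerate}
\item[(i)] There is a sequence $\eps_n\to0$ and, for each $n$, a centered law of $\xi$ with $|\xi|\le L$, such that $\operatorname{err}(\eps_n)\ge c_*\eps_n^{(1+\beta)/2}$.
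\item[(ii)] There is one fixed centered law of $\xi$, with $|\xi|\le L$ and $\Sigma=I$, such that $\operatorname{err}(\eps)\ge c_*\eps^{(1+3\beta)/(2+2\beta)}$ along a sequence $\eps\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\W$ dominates the difference of the means, Theorem~\ref{main}(ii) is attained by a fixed problem. For $\beta<1$, Theorem~\ref{main}(i) is optimal as a bound that is uniform over noise laws.

The exponent at $\beta=1$ is optimal too. Take $d=m=1$, $A=\alpha=1$, $c=\omega$, $x_0=1$, $g(z)=z^2/2$ and $f(x,\xi)=-\xi x$ with $\xi$ a uniform sign. Then $\E x_k=(1-\eps^2)(1+\eps)^{-k}$ for $k\ge1$, whereas $\E X_t=e^{-t}$.
\end{remark}

\subsection{The variable $z_k$ and the fluctuations}
Proposition~\ref{reduce} below gives $|z_k-Ax_k|\le C\eps$. Hence the bounds of Theorem~\ref{main} also hold for $\W(z_k,AX_{k\eps})$. For a unit vector $v$, the standard deviations of $v\cdot x_k$ and $v\cdot X_{k\eps}$ differ by at most $\W(x_k,X_{k\eps})=o(\sqrt\eps)$. They therefore agree asymptotically after division by $\sqrt\eps$, as observed numerically in \cite{Li}.

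\section{Proofs of the main theorem and its corollary}
We first reduce G-sADMM to a gradient recursion with independent noise. We then bound the error by two quantities: the entropy produced by the noise, and the average curvature of the regularizer seen by the recursion. Finally we show that each of these controls the other. Throughout, $\eps$ is small, and $C$ and the constants in $O(\cdot)$ are deterministic.

\paragraph{Reduction of the scheme.}
Let $r_k=Ax_k-z_k$, and let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A)^\perp$.

\begin{proposition}\label{reduce}
Almost surely $|x_k|\le C$, $|r_k|\le C\eps$ and $|\Pi z_k|\le C\eps^{1+\beta}$. The vectors $y_k=x_k+\alpha^{-1}\widehat M^{-1}A^\top(u_k-r_k)$ satisfy $|y_k-x_k|\le C\eps$ and
\begin{equation}\label{yrec}
\widehat M(y_{k+1}-y_k)=-\eps\big(f'(x_k,\xi_{k+1})+A^\top g'(z_k)\big)+O(\eps^2).
\end{equation}
\end{proposition}

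\begin{proof}
By \eqref{stab}, both $\widehat M$ and $M=cI+(1-\omega)A^\top A$ are positive definite. So the $x$-subproblem is strongly convex for small $\eps$. Put $G_k=\omega_1f'(x_k,\xi_{k+1})+(1-\omega_1)f'(x_{k+1},\xi_{k+1})$. The optimality conditions give $u_k=\eps g'(z_k)$ and
\begin{align}
M(x_{k+1}-x_k)&=-A^\top(r_k+u_k)-\eps G_k,\label{o1}\\
r_{k+1}&=(1-\alpha)\big(r_k+A(x_{k+1}-x_k)\big)+u_{k+1}-u_k.\label{o2}
\end{align}
Let $n_k=1+\max_{j\le k}(|x_j|+|r_j|)$. Since the gradients grow at most linearly,
\[
r_{k+1}=Qr_k+O(\eps n_{k+1}),\qquad Q=(1-\alpha)(I-AM^{-1}A^\top).
\]
Each eigenvalue of the symmetric matrix $Q$ is either $1-\alpha$ or $(1-\alpha)t/(t+s)$, where $s>0$ is an eigenvalue of $A^\top A$ and $t=c-\omega s$. The latter has modulus below one if $t\ge0$. The same holds if $t<0$, because \eqref{stab} then gives $|1-\alpha||t|<s-|t|$. Thus $\|Q\|<1$.

As $r_0=0$, a geometric sum and \eqref{o1} give $|r_{k+1}|+|x_{k+1}-x_k|\le C\eps n_{k+1}$. Hence $n_{k+1}\le n_k+C\eps n_{k+1}$, and $n_k\le C$. It follows that $r_k$, $u_k$ and the increments of $x_k$ and $z_k$ are $O(\eps)$, and that $u_{k+1}-u_k=O(\eps^{1+\beta})$. Applying $\Pi$ to \eqref{o2} and summing another geometric series bounds $\Pi z_k=-\Pi r_k$.

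Finally, \eqref{o2} can be written as
\[
\alpha r_k=(1-\alpha)A(x_{k+1}-x_k)+(u_{k+1}-r_{k+1})-(u_k-r_k).
\]
Substitute this in \eqref{o1} and use $G_k=f'(x_k,\xi_{k+1})+O(\eps)$ to obtain \eqref{yrec}.
\end{proof}

For the rest of this section we use the variable $\widehat M^{1/2}x$, which replaces $A$ by $A\widehat M^{-1/2}$ and $\sigma$ by $\widehat M^{-1/2}\sigma$. The bounds of Proposition~\ref{reduce} and Assumption II persist with new constants, and \eqref{sme} and \eqref{yrec} hold with $\widehat M=I$. We set $h(x)=g(Ax)$. Convexity of $h$ gives
\begin{equation}\label{mono}
(V'(x)-V'(y))\cdot(x-y)\ge-L|x-y|^2 .
\end{equation}

\paragraph{Freezing the noise.}
The vectors $\zeta_{k+1}=\zeta(\bar X_{t_k},\xi_{k+1})$ are independent, centered and bounded. Define
\[
w_0=x_0,\qquad w_{k+1/2}=w_k-\eps V'(w_k),\qquad w_{k+1}=w_{k+1/2}-\eps\zeta_{k+1}.
\]
By linear growth, $|w_k|\le C$. Fix $K\ge1$ bounding all $|V'(w_k)|$ and $|\zeta_{k+1}|$, and set $\ell=K\eps\le1$. Let $P_{s,t}$ be the transition kernel of
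\[
d\tilde X_t=-V'(\tilde X_t)\,dt+\sqrt\eps\,\sigma(\bar X_{t_k})\,dW_t,\qquad t_k\le t<t_{k+1}.
\]
By \eqref{mono} and synchronous coupling, $P_{s,t}$ is $C$-Lipschitz for $\W$.

It\^o's formula, \eqref{mono} and Gronwall's lemma give $\E|X_t-\bar X_t|^{2n}\le C_n\eps^n$ for each $n\ge1$. For $\tilde X_0=x_0$ they give
$\E|X_t-\tilde X_t|^2\le C\eps\int_0^t(\E|X_s-\bar X_s|^2+\eps^2)\,ds$. Also, \eqref{mono} and $|\bar X_t-\bar X_{t_k}|\le C\eps$ on $[t_k,t_{k+1}]$ give
\[
\E|w_{k+1}-\bar X_{t_{k+1}}|^2\le(1+C\eps)\E|w_k-\bar X_{t_k}|^2+C\eps^2 .
\]
Consequently
\begin{equation}\label{basic}
\W(X_t,\delta_{x_0}P_{0,t})\le C\eps,\qquad \E|w_k-\bar X_{t_k}|^2\le Ck\eps^2 .
\end{equation}

\paragraph{A coupling whose cost is an entropy increment.}
The law of $w_k$ may be discrete, so we smooth it. Take an even Schwartz probability density whose Fourier transform is supported in the unit ball. Let $q$ be its convolution with the density proportional to $(1+|x|)^{-d-3}$. Then $q$ is comparable to $(1+|x|)^{-d-3}$, and $|q^{(j)}|\le C_jq$ for every $j$.

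Let $\eta\sim q$ be an independent vector; it has a finite second moment. Let $\mathcal D$ be the class of densities of $Z+\eta$ with $Z$ bounded. Every $p\in\mathcal D$ has Fourier transform supported in the unit ball and satisfies
\begin{equation}\label{class}
p(x+y)\le C(1+|y|)^{d+3}p(x),\qquad|p^{(j)}|\le C_jp,\qquad\I(p)\le C,
\end{equation}
with constants independent of $p$.

Write $\|\psi\|_*^2=\int\psi^2/p$. By \eqref{class} and Minkowski's inequality,
\begin{equation}\label{shift}
\begin{aligned}
\|\psi(\cdot-y)\|_*&\le C(1+|y|)^{(d+3)/2}\|\psi\|_*,\\
\|p(\cdot-y)-p\|_*&\le C(1+|y|)^{(d+3)/2}\|y\cdot p'\|_* .
\end{aligned}
\end{equation}

\begin{lemma}\label{couple}
Let $p\in\mathcal D$ and let $\zeta$ be a centered random vector with $|\zeta|\le1$. Put $\bar p=\E p(\cdot-\zeta)$ and $J=H(\bar p)-H(p)$. Then
\begin{equation}\label{fisher}
\E\|\zeta\cdot p'\|_*^2\le CJ .
\end{equation}
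Moreover, let $Y\sim p$ be measurable for a $\sigma$-field $\mathcal G$. On an extension of the probability space there are a Brownian motion $B$ with covariance $\E\zeta\zeta^\top$, independent of $\mathcal G$, and a vector $e$ such that
\[
Y+B_1+e\sim\bar p,\qquad\E[e\mid\mathcal G]=0,\qquad\E|e|^2\le CJ .
\]
The constant $C$ depends only on $d$.
\end{lemma}

\begin{proof}
The number $J$ is the expected relative entropy of $p(\cdot-\zeta)$ with respect to $\bar p$. Hence $J\ge\E\int(\sqrt{p(\cdot-\zeta)}-\sqrt{\bar p})^2$. Let $v$ be the difference of two independent copies of $\zeta$. The triangle inequality gives $\E\int(\sqrt{p(\cdot-v)}-\sqrt p)^2\le4J$, and so, by \eqref{class},
\[
\E\|p(\cdot-v)-p\|_*^2\le CJ .
\]
Choose a smooth $\chi$ equal to one on the unit ball and supported in the ball of radius two. Define a kernel $K_v$ through its Fourier transform,
\[
\hat K_v(\theta)=\chi(\theta)\frac{i\theta\cdot v}{e^{-i\theta\cdot v}-1}.
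\]
On the support of $\chi$ we have $|\theta\cdot v|\le4<2\pi$. Therefore $\{K_v:|v|\le2\}$ is bounded in the Schwartz space. Since $\chi\hat p=\hat p$, we have $v\cdot p'=K_v*(p(\cdot-v)-p)$. By \eqref{shift}, $\|v\cdot p'\|_*\le C\|p(\cdot-v)-p\|_*$. As $\E vv^\top=2\E\zeta\zeta^\top$, this proves \eqref{fisher}.

For $s\in[0,1]$ and $|y|\le1$ set
\[
p_s=(1-s)p+s\bar p,\qquad n_y=2\int_0^1(1-t)\,p(\cdot-ty)\,dt,\qquad a_{s,y}=\sqrt{n_y/p_s}.
\]
By \eqref{class}, $a_{s,y}$ and each of its derivatives are bounded uniformly in $s,y$. Taylor's formula and $\E\zeta=0$ give
\begin{equation}\label{fp}
\partial_sp_s=\bar p-p=\tfrac12\E(\zeta\cdot\nabla)^2n_\zeta=\tfrac12\E(\zeta\cdot\nabla)^2(a_{s,\zeta}^2\,p_s).
\end{equation}
Let $\mathsf N(dy,ds)$ be Gaussian white noise with intensity $\mathbb P(\zeta\in dy)\,ds$, independent of $\mathcal G$. Define
\[
Y_t=Y+\int_0^t\!\!\int y\,a_{s,y}(Y_s)\,\mathsf N(dy,ds),\qquad B_t=\int_0^t\!\!\int y\,\mathsf N(dy,ds).
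\]
The first equation has smooth coefficients with bounded derivatives, and \eqref{fp} is its forward equation. Its backward equation has smooth solutions with bounded derivatives for terminal data in $C_b^\infty$. Testing \eqref{fp} against these solutions shows that $Y_s\sim p_s$.

Put $e=Y_1-Y-B_1$. This is a stochastic integral, so $\E[e\mid\mathcal G]=0$. By It\^o's isometry,
\[
\E|e|^2=\int_0^1\E\Big[|\zeta|^2\int(\sqrt{n_\zeta}-\sqrt{p_s})^2\Big]ds
\le C\E\|n_\zeta-p\|_*^2+C\|\bar p-p\|_*^2 .
\]
By \eqref{shift} and \eqref{fisher}, the right side is at most $C\E\|\zeta\cdot p'\|_*^2\le CJ$.
\end{proof}

For integer and half-integer $j$, let $p_j\in\mathcal D$ be the density of $w_j/\ell+\eta$. Let $H_j=H(p_j)$, and let $\mu_j$ be the law of $w_j+\ell\eta$. The two quantities that govern the error are
\[
J_k=H_{k+1}-H_{k+1/2}\ge0,\qquad\kappa_k=1+\big(\I(p_{k+1/2})/\ell^2\big)^{(1-\beta)/2}.
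\]

\paragraph{Average curvature.}
Define $\osc(x,r)=r+\sup_{|y-x|\le r}|h'(y)-h'(x)|$. The next lemma says that, on average, $h'$ behaves like a $\kappa_k$-Lipschitz map.

\begin{lemma}\label{curv}
For every $r\ge\ell$ we have $\E\osc(w_k,r)\le C\kappa_kr$.
\end{lemma}

\begin{proof}
Since $h$ is convex, its distributional Hessian is a measure dominated by the nonnegative measure $\Delta h$. Let $b$ be the average of $h'$ over the ball $B(x,2r)$, and let $|y-x|\le r$. By monotonicity, $|h'(\tilde y)-b|\ge\frac12|h'(y)-b|$ whenever $\tilde y-y$ makes an angle of at most $\pi/3$ with $h'(y)-b$. Such points fill a fixed fraction of $B(y,r)$. The Poincar\'e inequality for functions of bounded variation therefore gives
\begin{equation}\label{oscb}
\osc(x,r)-r\le Cr^{-d}\int_{B(x,2r)}|h'-b|\le Cr^{1-d}\Delta h(B(x,2r)).
\end{equation}

Let $p$ be any translate of the density of $\mu_{k+1/2}$. Then $\int|p'|\le\I(p)^{1/2}=\I(p_{k+1/2})^{1/2}/\ell$. Let $h_R$ be the mollification of $h$ at a scale $R\le1$. Assumption II gives $|h'-h_R'|\le CR^\beta$ and $\Delta h_R\le CR^{\beta-1}$. Hence
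\[
\int p\,d(\Delta h)=\int p\,\Delta h_R-\int p'\cdot(h'-h_R')\le C\big(R^{\beta-1}+R^\beta\I(p)^{1/2}\big)\le C\kappa_k
\]
for $R=\min\{1,\I(p)^{-1/2}\}$.

Since $q$ is bounded below on the unit ball, it follows that $\E\,\Delta h(B(w_{k+1/2}+a,\ell))\le C\ell^d\kappa_k$ for every $a\in\R^d$. Cover $B(0,2r)$ by $C(r/\ell)^d$ balls of radius $\ell$. Then \eqref{oscb} gives $\E\osc(w_{k+1/2},r)\le C\kappa_kr$. Finally, $|w_k-w_{k+1/2}|\le\ell$ implies $\osc(w_k,r)\le2\osc(w_{k+1/2},2r)$.
\end{proof}

\begin{lemma}\label{entropy}
We have $|H_{k+1/2}-H_k|\le C\eps\kappa_k$ and $H_k\le\frac d2\log(k+1)+C$.
\end{lemma}

\begin{proof}
Let $b=-\eps V'(w_k)/\ell$, and let $\pi_s$ be the density of $Z_s=w_k/\ell+sb+\eta$ for $s\in[0,1]$. The vector $S=(\log q)'(\eta)$ is bounded, centered and independent of $b$. It satisfies $(\log\pi_s)'(Z_s)=\E[S\mid Z_s]$. Differentiation and integration by parts give
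\[
\frac d{ds}H(\pi_s)=-\E\big[b\cdot\E[S\mid Z_s]\big]=\E\big[(b-\E[b\mid Z_s])\cdot S\big].
\]
For any function $F$ we have $\E|b-\E[b\mid Z_s]|\le2\E|b-F(Z_s)|$. Take $F(z)=-\eps V'(\ell z)/\ell$. The derivative is then bounded in absolute value by $C\E\osc(w_k,\ell(1+|\eta|))$. This is at most $C\eps\kappa_k$, by Lemma~\ref{curv} applied conditionally on $\eta$.

The second claim follows from \eqref{basic} and the maximal entropy of Gaussians.
\end{proof}

\paragraph{The two comparisons.}
For a differentiable convex $\psi$ write $D_\psi(v,w)=\psi(v)-\psi(w)-\psi'(w)\cdot(v-w)\ge0$. The three-point identity \cite{CT} gives
\begin{equation}\label{three}
(\psi'(y)-\psi'(w))\cdot(v-y)=D_\psi(v,w)-D_\psi(v,y)-D_\psi(y,w)\le D_\psi(v,w).
\end{equation}
The bound does not involve $y$, so we need curvature estimates only along $w_k$. Note that $D_h(v,w)\le r\osc(w,r)$ if $|v-w|\le r$.

\begin{proposition}\label{compare}
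For integers $0\le n\le N\le T/\eps$,
\begin{align}
\E|x_N-w_N|^2&\le C\eps^2\Big(1+\sum_{k<N}\eps\kappa_k\Big)+C\eps^{1+2\beta},\label{c1}\\
\W(\mu_N,\mu_nP_{t_n,t_N})^2&\le C\eps^2\sum_{n\le k<N}(J_k+\eps\kappa_k)+C\eps^{1+2\beta}.\label{c2}
\end{align}
\end{proposition}

\begin{proof}
Let $e_k=y_k-w_k$ and $v_k=A^\top(g'(z_k)-g'(Aw_k))$. By \eqref{yrec},
\[
e_{k+1}=e_k-\eps v_k-\eps\big(\zeta(x_k,\xi_{k+1})-\zeta_{k+1}\big)+O(\eps|e_k|+\eps^2).
\]
The noise term is a martingale difference. By \eqref{basic}, its second moment is at most $C\eps^2(\E|e_k|^2+\eps)$. Young's inequality gives
\[
\E|e_{k+1}|^2\le(1+\eps)\E|e_k-\eps v_k|^2+C\eps\E|e_k|^2+C\eps^3 .
\]
Set $\delta=z_k-Ay_k+\frac\eps2Av_k$. By \eqref{three},
\[
|e_k-\eps v_k|^2-|e_k|^2=2\eps\,(g'(z_k)-g'(Aw_k))\cdot(Aw_k+\delta-z_k)\le2\eps D_g(Aw_k+\delta,Aw_k).
\]
Proposition~\ref{reduce} shows that $\delta=A\delta_1+\Pi z_k$ with $|\delta_1|\le C\eps$ and $|\Pi z_k|\le C\eps^{1+\beta}$. The gradient of $D_g(\cdot,Aw_k)$ is $O(\eps^\beta)$ within distance $C\eps$ of $Aw_k$. Hence
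\[
D_g(Aw_k+\delta,Aw_k)\le D_h(w_k+\delta_1,w_k)+C\eps^{1+2\beta}.
\]
Lemma~\ref{curv} now gives $\E|e_{k+1}|^2\le(1+C\eps)\E|e_k|^2+C\eps^3\kappa_k+C\eps^{2+2\beta}$. Since $|e_0|+|x_N-y_N|\le C\eps$, Gronwall's lemma proves \eqref{c1}.

For \eqref{c2}, let $d_k=\W(\mu_k,\mu_nP_{t_n,t_k})$. Realize $\tilde X_{t_k}\sim\mu_nP_{t_n,t_k}$ jointly with the independent pair $(w_k,\eta)$ so that $\E|w_k+\ell\eta-\tilde X_{t_k}|^2=d_k^2$. Let $\mathcal G$ be generated by these three vectors. Apply Lemma~\ref{couple} with $Y=w_{k+1/2}/\ell+\eta$ and the law of $-\zeta_{k+1}/K$ to obtain $B$ and $e$.

On $[t_k,t_{k+1}]$, the process $\ell B_{(t-t_k)/\eps}$ has covariance $\eps\Sigma(\bar X_{t_k})$ per unit time. We use it to drive $\tilde X$, and set
\[
Z_t=w_k+\ell\eta-(t-t_k)V'(w_k)+\ell B_{(t-t_k)/\eps},\qquad E_t=Z_t-\tilde X_t .
\]
Then $Z_{t_{k+1}}+\ell e\sim\mu_{k+1}$ and $\dot E_t=V'(\tilde X_t)-V'(w_k)$. Also $|Z_t-w_k|\le\ell\varrho$, where $\varrho=1+|\eta|+\sup_{s\le1}|B_s|$ is independent of $w_k$ and $\E\varrho^2\le C$. Using \eqref{three} for $h$ and the Lipschitz bound for $f'$, we get
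\[
\frac d{dt}|E_t|^2\le2D_h(Z_t,w_k)+2L(|E_t|+\ell\varrho)|E_t|\le C|E_t|^2+C\ell\varrho\,\osc(w_k,\ell\varrho).
\]
Lemma~\ref{curv} yields $\E|E_{t_{k+1}}|^2\le(1+C\eps)d_k^2+C\eps^3\kappa_k$.

It remains to add $\ell e$. The vector $E_{t_{k+1}}$ differs from a $\mathcal G$-measurable vector by
$\int_{t_k}^{t_{k+1}}(V'(\tilde X_t)-V'(\tilde X_{t_k}))\,dt$.
This integral has $L^2$ norm at most $C\eps^{1+\beta}$, because $\E|\tilde X_t-\tilde X_{t_k}|^2\le C\eps^2$. Since $\E[e\mid\mathcal G]=0$,
\[
d_{k+1}^2\le\E|E_{t_{k+1}}+\ell e|^2\le(1+C\eps)d_k^2+C\eps^3\kappa_k+C\eps^2J_k+C\eps^{2+2\beta}.
\]
As $d_n=0$, Gronwall's lemma proves \eqref{c2}.
\end{proof}

\paragraph{Proof of Theorem~\ref{main}(i), and of (ii) for $\beta<1$.}
Fix $N\le T/\eps$. Combine Proposition~\ref{compare}, \eqref{basic}, the bound $\W(w_k,\mu_k)\le C\eps$ and the Lipschitz property of $P_{0,t_N}$. This gives
\begin{equation}\label{total}
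\W(x_N,X_{t_N})^2\le C\eps^2\Big(1+\sum_{k<N}(J_k+\eps\kappa_k)\Big)+C\eps^{1+2\beta}.
\end{equation}
The entropies telescope, and $H_0=H(q)$. By Lemma~\ref{entropy},
\begin{equation}\label{budget}
\sum_{k<N}J_k=H_N-H_0-\sum_{k<N}(H_{k+1/2}-H_k)\le C\log\frac1\eps+C_1\sum_{k<N}\eps\kappa_k .
\end{equation}
By \eqref{class}, we always have $\kappa_k\le C\eps^{\beta-1}$. So \eqref{total} is at most $C(\eps^2\log(1/\eps)+\eps^{1+\beta})$, which proves (i).

Under the hypothesis of (ii), inequality \eqref{fisher} gives
\begin{equation}\label{nondeg}
\I(p_{k+1/2})\le CJ_k .
\end{equation}
If $\beta<1$, Young's inequality with exponents $2/(1-\beta)$ and $2/(1+\beta)$ shows that
\[
\eps\kappa_k\le\eps+C\eps^\beta J_k^{(1-\beta)/2}\le\frac{J_k}{2C_1}+C\eps^{2\beta/(1+\beta)}.
\]
Insert this in \eqref{budget} and absorb the sum of the $J_k$. We obtain
\[
\sum_{k<N}(J_k+\eps\kappa_k)\le C\log\frac1\eps+C\eps^{-(1-\beta)/(1+\beta)}\le C\eps^{2\gamma-2}.
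\]
Since $1+2\beta\ge2\gamma$, \eqref{total} is at most $C\eps^{2\gamma}$.\hfill\qed

\paragraph{Proof of Theorem~\ref{main}(ii) for $\beta=1$.}
Now $\kappa_k=2$, and only the logarithm has to be removed. It comes from the early steps, whose errors are smoothed by the later noise.

\emph{Step 1: entropy production on dyadic blocks.}
By \eqref{nondeg}, \eqref{stam} and Lemma~\ref{entropy},
\[
e^{2H_{k+1}/d}\ge e^{2H_{k+1/2}/d}(1+2J_k/d)\ge e^{-C\eps}e^{2H_k/d}+1/C .
\]
Together with Lemma~\ref{entropy}, this shows $|H_k-\frac d2\log(k+1)|\le C$. Hence $\sum_{j\le k<j'}J_k\le C$ whenever $j'\le2j+1$. The Cauchy--Schwarz inequality on dyadic blocks then gives $\sum_{k<n}\sqrt{J_k}\le C\sqrt n$.

Take $n=\lfloor N/2\rfloor$. By \eqref{c2}, $\W(\mu_N,\mu_nP_{t_n,t_N})\le C\eps$. In view of \eqref{c1} and \eqref{basic}, it suffices to prove
\begin{equation}\label{goal}
\W(\mu_nP_{t_n,t_N},\mu_0P_{0,t_N})\le C\eps .
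\end{equation}
Mollifying $-V'$ at scale $\eps$ changes it by $O(\eps)$ and does not increase its Lipschitz constant. By synchronous coupling, each law in \eqref{goal} then moves by $O(\eps)$. So from now on $P$ denotes the kernel with this smooth drift, which we call $b$.

\emph{Step 2: smoothing.}
The Jacobian of the flow is bounded, and the noise is additive and nondegenerate. For $\psi\in C_b^\infty$, the chain rule and the Bismut--Elworthy--Li formula \cite{EL} give, respectively,
\[
|(P_{s,t}\psi)'|^2\le CP_{s,t}|\psi'|^2,\qquad|(P_{s,t}\psi)'|^2\le\frac{C\,P_{s,t}\psi^2}{\eps(t-s)} .
\]
Differentiating the backward equation gives
\[
(P_{s,t}\psi)'=P_{s,t}\psi'+\int_s^tP_{s,r}\big[(b')^\top(P_{r,t}\psi)'\big]dr .
\]
Differentiate once more. Apply the second bound to each term on the right, and then the first bound inside the integral. The result is
\begin{equation}\label{hess}
|(P_{s,t}\psi)''|^2\le\frac{C\,P_{s,t}|\psi'|^2}{\eps(t-s)} .
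\end{equation}

\emph{Step 3: replacing one increment.}
Fix $k<n$. Let $p$ be the density of $\mu_{k+1/2}$, and let $\nu$ be its convolution with $\mathcal N(0,\eps^2\Sigma(\bar X_{t_k}))$. Start the diffusion at $w_k+\ell\eta$ at time $t_k$. During one step, its drift differs from $-V'(w_k)$ by $O(\eps)$ in $L^2$. Hence $\W(\nu,\mu_kP_{t_k,t_{k+1}})\le C\eps^2$.

Write $P=P_{t_{k+1},t_N}$ and $F=P\psi$. Let $Z$ be either $-\eps\zeta_{k+1}$ or the centered Gaussian vector with the same covariance. Taylor's formula gives
\[
\int\big(\E F(x+Z)-F(x)\big)p(x)\,dx=\int_0^1(1-t)\,\E\int Z^\top F''(x)Z\;p(x-tZ)\,dx\,dt .
\]
If $p(x-tZ)$ is replaced by $p(x)$, the right side is the same for both choices of $Z$. By \eqref{shift}, rescaled by $\ell$, and by \eqref{nondeg}, the error of this replacement is at most
\[
C\,\E\big[|Z|^2(1+|Z|/\ell)^{(d+5)/2}\big]\sqrt{J_k}\,\|F''\|_{L^2(p)}\le C\eps^2\sqrt{J_k}\,\|F''\|_{L^2(p)} .
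\]
We have $\mu_{k+1/2}\le C\mu_{k+1}$ by \eqref{class}, and $t_N-t_{k+1}\ge N\eps/2$. So \eqref{hess} gives
\[
\Big|\int\psi\,d(\mu_{k+1}P-\nu P)\Big|\le C\eps\sqrt{J_k/N}\,\|\psi'\|_{L^2(\mu_{k+1}P)} .
\]
By \eqref{peyre}, it follows that
\[
\W(\mu_{k+1}P_{t_{k+1},t_N},\mu_kP_{t_k,t_N})\le C\eps\sqrt{J_k/N}+C\eps^2 .
\]
Summing over $k<n$ and using Step 1 proves \eqref{goal}.\hfill\qed

\paragraph{Proof of Corollary~\ref{weak}.}
All moments of $x_k$ and $X_t$ are bounded. Part (i) therefore follows from the Cauchy--Schwarz inequality under an optimal coupling.

For (ii), we have $V'(x)=V'(\bar X_t)+V''(\bar X_t)(x-\bar X_t)+O(|x-\bar X_t|^2)$ for all $x$. Take expectations in the equations for $X$ and $w$. The mean square distances to $\bar X$ are $O(\eps)$, so Gronwall's lemma gives $|\E X_t-\bar X_t|+|\E w_k-\bar X_{t_k}|\le C\eps$. Expanding $\varphi$ at $\bar X_{t_k}$ shows that $\E\varphi(X_{t_k})$ and $\E\varphi(w_k)$ both equal $\varphi(\bar X_{t_k})+O(\eps)$. By \eqref{c1}, so does $\E\varphi(x_k)$.\hfill\qed

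\section{Examples}
The notation introduced in this section is local to it.

\subsection{A regularizer attaining the rates: proof of Theorem~\ref{sharp}}
We build a narrow valley along the second coordinate axis. The iterates equilibrate quickly across the valley, where skewness of the noise perturbs their distribution. A small deformation of the walls turns this perturbation into a drift along the valley. By symmetry, the SME has no such drift.

\paragraph{The regularizer.}
Let $U^0(a)=|a|^{1+\beta}/(1+\beta)$. Fix an even, smooth, nonzero function $v\ge0$ with compact support in $\{1<|a|<2\}$, and let $\Phi_s$ be the flow of $\dot a=v(a)$. Put
\[
U^s(a)=U^0(\Phi_{-s}(a))-\tfrac12\log\Phi_{-s}'(a).
\]
Thus $e^{-2U^s}da$ is the image of $e^{-2U^0}da$ under $\Phi_s$. The continuity equation and the evenness of $v$ give
\begin{equation}\label{cont}
\partial_sU^s=\tfrac12v'-v\,\partial_aU^s,\qquad U^{-s}(-a)=U^s(a).
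\end{equation}
On the support of $v$ we have $(e^{-2U^0})''=(4|a|^{2\beta}-2\beta|a|^{\beta-1})e^{-2U^0}>0$. Integrating by parts and using continuity in $s$, we find that for small $\theta>0$,
\begin{equation}\label{pos}
\inf_{|s|\le\theta}\int v''e^{-2U^s}da>0 .
\end{equation}

Set $s(b)=\theta\tanh b$ and $\Psi(a,b)=U^{s(b)}(a)-U^0(a)$. The function $\Psi$ lies in $C_b^\infty$, is even under $(a,b)\mapsto(-a,-b)$, and is supported in $\{1<|a|<2\}$. Its $C^2$ norm is $O(\theta)$. Choose an integer $\nu\ge3$ with $(1-1/\nu)(1+\beta)/2>\beta$. Let $R_n=2^{-\nu^n}$ and $S_n=R_n^{(1+\beta)/2}$, and define
\begin{equation}
g(z)=U^0(z_{(1)})+\tfrac12z_{(2)}^2+\sum_{n\ge1}S_n^2\,\Psi\big(z_{(1)}/R_n,\ z_{(2)}/S_n\big).
\end{equation}

The summands are supported in disjoint strips. The gradient of their sum is $O(|z_{(1)}|^\beta)$, and its Hessian is $O(|z_{(1)}|^{\beta-1})$. So that gradient is $\beta$-H\"older: use the Hessian bound when $|z-\tilde z|\le|z_{(1)}|/2$, and the gradient bound otherwise.

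In the rescaled coordinates of a strip, the Hessian of $g$ is a positive multiple of $\operatorname{diag}((U^0)'',1)+\Psi''$, and $(U^0)''\ge\beta/2$ there. For small $\theta$, $g$ is thus convex on both half-planes $\pm z_{(1)}>0$. Being $C^1$, it is convex on $\R^2$. Hence Assumption II(ii) holds, and $g$ is even.

\paragraph{The noise and the scaling.}
Let $\xi^\circ$ have independent coordinates. The first equals $2$ with probability $1/5$ and $-1/2$ otherwise, and the second is a uniform sign. Then $\xi^\circ$ is centered with covariance $I$. Its only nonzero third moment is $\E(\xi^\circ_{(1)})^3=3/2$.

Write $R=R_n$, $S=S_n$ and $\delta=R^2/S^2=R^{1-\beta}$. For $\vartheta\in[R^\beta,1]$ set
\[
\eps=\vartheta R,\qquad p=R^\beta/\vartheta,\qquad N=\lfloor1/\eps\rfloor .
\]
Then $\eps p=S^2$ and $\eps/\delta=\vartheta^2p$. Let $\xi$ equal $\xi^\circ$ with probability $p$, and $0$ otherwise. Since $g$ is even, the law of $X_t$ is symmetric about the origin.

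For part (ii) we take $\vartheta=R^\beta$. Then $p=1$, $\eps=R^{1+\beta}$ and $S\vartheta=\eps^\gamma$. For part (i) we take $\vartheta$ equal to a small constant $\vartheta_0$. Then $S\vartheta=\vartheta_0^{(1-\beta)/2}\eps^{(1+\beta)/2}$. In both cases we must show that $\operatorname{err}(\eps)\ge S\vartheta/C$ for large $n$. Below, $o(\cdot)$ refers to $n\to\infty$.

With the parameters of the theorem, \eqref{o1} and \eqref{o2} reduce to
\begin{equation}\label{prox}
y_k=z_k+\eps g'(z_k),\qquad y_{k+1}=z_k+\eps\xi_{k+1},\qquad y_0=z_0=0 .
\end{equation}
Both $y_k$ and $z_k$ are within $C\eps$ of $x_k$. We use the coordinates $(a,b)=(z_{(1)}/R,z_{(2)}/S)$. For a function $F$ of $(a,b)$, we write $F(z)$ for its value at the coordinates of $z$, and
\[
\av F=\frac1N\sum_{k<N}\E F(z_k).
\]

Let $U(a,b)=S^{-2}g(Ra,Sb)$. The sum in the definition of $g$ contributes $O(\theta|a|^\beta)$ to $U_a$ and $O(\theta|a|^{(1+\beta)/2})$ to $U_b$. We now fix $\theta$ so small that, in addition,
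\[
aU_a\ge\tfrac12|a|^{1+\beta},\qquad|U'|^2\le C(1+|a|^{1+\beta}+b^2).
\]
By \eqref{prox}, $\E y_{k+1,(i)}^2=\E z_{k,(i)}^2+\eps S^2$ for $i=1,2$. Also $|z_k|\le|y_k|$ by convexity, and $y_{k,(1)}^2\ge z_{k,(1)}^2+2\eps S^2(aU_a)(z_k)$. Summing over $k$ gives
\begin{equation}\label{mom}
\av{b^2}\le2,\qquad\av{|a|^{1+\beta}}\le1 .
\end{equation}

Let $U^*(a,b)=U^{s(b)}(a)+b^2/2$, which retains only the $n$th summand. Later summands are supported in $|a|\le2R_{n+1}/R$, and earlier ones in $|a|\ge R_{n-1}/R$. By \eqref{mom} and the choice of $\nu$,
\begin{equation}\label{other}
\av{|(U-U^*)'|}\le C(R_{n+1}/R)^\beta+C(R/R_{n-1})^{(1+\beta)/2}=o(R^\beta).
\end{equation}

\paragraph{An averaged expansion.}
Define $\mathcal L_1F=\frac12F_{aa}-U^*_aF_a$ and $\mathcal L_2F=\frac12F_{bb}-U^*_bF_b$. In the new coordinates, $y_{k+1}-z_k$ is $\vartheta(\xi_{(1)},\sqrt\delta\,\xi_{(2)})$, and $y_k-z_k$ is $\vartheta^2p\,(U_a,\delta U_b)$.

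Let $F\in C_b^\infty$. Around $z_k$, expand $F(y_{k+1})$ to third order and $F(y_k)$ to first order. The expected remainders are at most $C_F\vartheta^4p\,(1+\E|U'(z_k)|^2)$. Sum over $k<N$, divide by $N\vartheta^2p=N\eps/\delta$, and use \eqref{mom} and \eqref{other}. Uniformly in $\vartheta$, we get
\begin{equation}\label{expand}
\av{\mathcal L_1F}+\frac\vartheta4\av{F_{aaa}}
=\delta\Big(\frac{\E F(y_N)-F(0)}{N\eps}-\av{\mathcal L_2F}\Big)+O(\vartheta^2)+o(R^\beta).
\end{equation}

We claim that there is $c_1>0$ such that
\begin{equation}\label{claim}
\av{s'(b)v''(a)}\ge c_1\qquad\text{for all large $n$ and all small admissible $\vartheta$.}
\end{equation}
Consider any sequence with $n\to\infty$ and $\vartheta\to0$. By \eqref{mom}, the probability measures $\av{\cdot}$ have a weakly convergent subsequence. By \eqref{expand}, its limit integrates $\mathcal L_1F$ to zero for every $F\in C_c^\infty(\R^2)$.

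Thus, for almost every $b$ under the limit, the conditional law $\pi$ of $a$ satisfies $(\frac12\pi'+U^*_a\pi)'=0$ in the sense of distributions. Hence $e^{2U^{s(b)}}\pi=C'+C''\int_0^ae^{2U^{s(b)}}$ for some constants $C',C''$. Nonnegativity forces $C''=0$, so $\pi$ is proportional to $e^{-2U^{s(b)}}$. By \eqref{mom}, the limit gives mass at least $1/2$ to $\{|b|\le2\}$. Together with $s'>0$ and \eqref{pos}, this bounds the limit of $\av{s'v''}$ below by a positive constant independent of the sequence. This proves \eqref{claim}.

\paragraph{The drift along the valley.}
Apply \eqref{expand} to $F(a,b)=s'(b)\int_0^av$. We have $\mathcal L_1F=\Psi_b$ by \eqref{cont}, and $F_{aaa}=s'v''$. Both $F$ and $\mathcal L_2F$ are bounded, Lipschitz, and odd under $(a,b)\mapsto(-a,-b)$.

The term carrying the factor $\delta$ in \eqref{expand} is $o(\vartheta)$ in both cases. For $\vartheta=\vartheta_0$ this holds because $\delta\to0$. For $\vartheta=R^\beta$, the functions $F$ and $\mathcal L_2F$ have mean zero under the law of $X_t$, and they are $C/R$-Lipschitz in $z$. Theorem~\ref{main}(ii) then bounds the term by $C\delta\eps^\gamma/R=C\sqrt\delta\,\vartheta$.

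If $\vartheta_0$ is small enough, \eqref{expand} and \eqref{claim} now give $\av{\Psi_b}\le-c_1\vartheta/8$ for large $n$. On the other hand, summing \eqref{prox} and using \eqref{other} gives
\[
\E y_{N,(2)}=-N\eps S\,\av{U_b}=-N\eps S\big(\av b+\av{\Psi_b}+o(\vartheta)\big).
\]
Since $\E X_t=0$, both $|\E y_{N,(2)}|$ and $S|\av b|$ are at most $\operatorname{err}(\eps)+C\eps$. As $N\eps\ge1/2$, we conclude that
\[
3\big(\operatorname{err}(\eps)+C\eps\big)\ge\big(c_1/8-o(1)\big)S\vartheta .
\]
Finally $\eps=\sqrt\delta\,S\vartheta=o(S\vartheta)$, which completes the proof.\hfill\qed

\begin{remark}
Replacing $\xi$ by $-\xi$ in this example changes neither $V$ nor $\Sigma$, but it reverses the sign of $\E x_k$. A model that uses only the mean and covariance of the stochastic gradient gives the same prediction for both problems. Its error is therefore at least $\operatorname{err}(\eps)$ for one of them.
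\end{remark}

\subsection{The role of the stability condition}\label{sec:unstable}
Take $d=m=1$, $A=1$, $g=0$ and $f(x,\xi)=-\xi x$ with $\xi$ a uniform sign. Let $x_0=0$, $\alpha=1/2$, $\omega=1$ and $c=1/4$. The hypotheses stated in \cite{Li} hold and $\widehat M=5/4>0$, but \eqref{stab} fails. Equations \eqref{o1} and \eqref{o2} become
\[
x_{k+1}-x_k=-4r_k+4\eps\xi_{k+1},\qquad r_{k+1}=-\tfrac32r_k+2\eps\xi_{k+1}.
\]
Hence $\E r_k^2\ge4\eps^2(9/4)^{k-1}$ for $k\ge1$, and $\max_{k\le T/\eps}\E x_k^2\to\infty$ as $\eps\to0$. In contrast, $\E X_t^2=O(\eps)$. So \eqref{old} fails for $\varphi(x)=x^2$.

\section{Conclusion and open questions}
The SME of G-sADMM describes the fluctuations of the iterates for every convex regularizer with a H\"older gradient. With nondegenerate noise, its exact worst-case order is $(1+3\beta)/(2+2\beta)$, both in the Wasserstein-2 distance and for smooth test functions. Uniformly over all bounded noise laws, the order for $\beta<1$ is $(1+\beta)/2$.

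We have not determined whether the factor $\sqrt{\log(1/\eps)}$ is necessary for degenerate noise at $\beta=1$. We have also not treated the boundary of the stability region \eqref{stab}, or unbounded time horizons. Finally, Theorem~\ref{sharp} concerns the worst regularizer in each class. It does not exclude higher orders for structured nonsmooth penalties such as the $\ell_1$ norm.

\begin{thebibliography}{99}\small
\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem{Barron} A. R. Barron. Entropy and the central limit theorem. \emph{Ann. Probab.} 14, 1986.
\bibitem{Bonis} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{BDE} C.-E. Br\'ehier, M. Dambrine and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.
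\bibitem{CT} G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.} 3, 1993.
\bibitem{CBJ} X. Cheng, P. L. Bartlett and M. I. Jordan. Quantitative weak convergence for discrete stochastic processes. arXiv:1902.00832.
\bibitem{DCT} A. Dembo, T. M. Cover and J. A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. arXiv:1806.09087.
\bibitem{EL} K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem{FRV} G. Fran\c ca, D. P. Robinson and R. Vidal. ADMM and accelerated ADMM as continuous dynamical systems. \emph{ICML}, 2018.
\bibitem{GKK} B. Gess, S. Kassing and V. Konarovskyi. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. \emph{J. Mach. Learn. Res.} 25, 2024.
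\bibitem{GWX} J. Guo, X. Wang and X. Xiao. Dynamical convergence analysis for nonconvex linearized proximal ADMM algorithms. arXiv:2309.07008.
\bibitem{Gyongy} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 1986.
\bibitem{HWZM} S. U. Haque, Z. Wang, Z. Zhang and S. T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.
\bibitem{KS} S. T. Kong and R. Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.
\bibitem{Kushner} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem{Li} C. J. Li. A general continuous-time formulation of stochastic ADMM and its variants. arXiv:2404.14358.
\bibitem{LW} L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
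\bibitem{LTE} Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{NSV} R. H. Nochetto, G. Savar\'e and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm. Pure Appl. Math.} 53, 2000.
\bibitem{OHTG} H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. \emph{ICML}, 2013.
\bibitem{Peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. arXiv:1104.4631.
\bibitem{PR} C. Pr\'ev\^ot and M. R\"ockner. \emph{A Concise Course on Stochastic Partial Differential Equations}. Springer, 2007.
\bibitem{WB} H. Wang and A. Banerjee. Online alternating direction method. \emph{ICML}, 2012.
\bibitem{YZLS} H. Yuan, Y. Zhou, C. J. Li and Q. Sun. Differential inclusions for modeling nonsmooth ADMM variants: a continuous limit theory. \emph{ICML}, 2019.
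\bibitem{ZX} Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.
\bibitem{ZYLS} X. Zhou, H. Yuan, C. J. Li and Q. Sun. Stochastic modified equations for continuous limit of stochastic ADMM. arXiv:2003.03532.
\end{thebibliography}
\end{document}
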